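# Norm Dependence of Unbiasedness in Multivariate Least Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** For real errors with a continuous, symmetric, uni-modal density, least quantile regression stays unbiased under heteroscedasticity. With responses in $\mathbb R^d$, $d\ge2$, the residuals have to be measured in a norm. We show that the norms which are unbiased under all scalar heteroscedasticity can form any closed set that is invariant under positive multiples. This happens even for smooth symmetric error densities that decrease along every ray. We also construct symmetric errors for which the Euclidean norm is unbiased under all matrix heteroscedasticity while, in a heteroscedastic two-group model, a false regression function lowers the quantile of the maximum norm by a factor of at least $c\sqrt{d/\log d}$. This factor cannot exceed $\sqrt d$. For maxima of Euclidean norms over equal blocks of size at least $\log d$, our upper and lower bounds agree up to a constant.

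**Key words** Least Quantile – Multivariate regression – Fisher consistency – Anderson's inequality – Multivariate uni-modality – Lord's paradox

## 1 Introduction

Least quantile regression [14, 15] selects the function whose absolute residuals have the smallest $\alpha$-quantile. Tasche [18] called the method *unbiased* if the true function is among the minimizers. Extending a result of Davies [5], he proved unbiasedness under heteroscedasticity for errors with a continuous, symmetric and uni-modal density. He also gave counterexamples without symmetry or uni-modality; see [7, 11] for the corresponding phenomenon for M-estimators. For real responses his shape conditions are in fact necessary (Remark 1). We ask how far the result can be carried over to vector responses.

The known positive results do not distinguish between norms. Anderson's inequality [1] gives unbiasedness in every norm if the error density has symmetric convex upper level sets. The same conclusion holds for Sherman's mixtures of such laws [17] and for the monotone uni-modal laws of Dharmadhikari and Jogdeo [6], which form a strictly larger class by a theorem of Wells [20]. Sufficient conditions for related location functionals at non-elliptical laws are given in [19]. The closest negative result that we know is also in [6]: uni-modality of all linear combinations does not force a density to be maximal at its centre. These results do not say whether unbiasedness in some norms, for instance in all Euclidean ones, has consequences for other norms.

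Our first result (Theorem 1) answers this question. In every dimension $d\ge2$, the only implications are those that come from rescaling and taking limits. Our second result (Theorem 2) concerns the size of the bias. Unbiasedness in the Euclidean norm gives approximate unbiasedness in any other norm, simply because norms are equivalent. We show that, under heteroscedasticity, this crude bound has the right order for maxima over blocks of size at least $\log d$. For the maximum norm it is right up to a factor of order $\sqrt{\log d}$.

Section 2 reduces unbiasedness to an inequality for convex bodies. Sections 3 and 4 contain the two constructions, which are independent of each other. We end with a comment on Lord's paradox.

## 2 Regression with vector responses

A *body* is a compact convex set $K=-K\subset\mathbb R^d$ with non-empty interior. We write $\|\cdot\|_K$ for the norm with unit ball $K$ and $|\cdot|$ for the Euclidean norm. The bodies form a separable metric space under
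$$\operatorname{dist}(K,L)=\sup_{x\ne0}\big|\log(\|x\|_K/\|x\|_L)\big|.$$
The error $\eta$ is always a random vector with a density, and $\mu$ denotes its law. For $\alpha\in(0,1)$ let $q_\alpha(\xi)=\inf\{t:\mathrm P[\xi\le t]\ge\alpha\}$.

If the response is $Z_0+H\eta$, the candidate $Z_0-Z$ leaves the residual $Z+H\eta$. This leads to the following version of Definition 2 of [18].

**Definition 1** *A body $K$, or its norm, is* unbiased *for $\eta$ at level $\alpha$ if*
$$q_\alpha(\|Z+H\eta\|_K)\ \ge\ q_\alpha(\|H\eta\|_K)\tag{1}$$
*whenever $Z$ is a random vector, $H$ is a positive random variable, and $(Z,H)$ is independent of $\eta$. It is* matrix unbiased *if (1) also holds when $H$ is a random invertible $d\times d$ matrix.*

Heteroscedasticity allows us to move any defect of $\mu$ to a prescribed level $\alpha$. Two groups of observations suffice.

**Lemma 1** *Suppose that $\mu(rK+z)>\mu(RK)$ for some $r,R>0$ and $z\in\mathbb R^d$. Then for every $\alpha\in(0,1)$ there is a pair $(Z,H)$, independent of $\eta$, with at most two values and scalar $H$, such that*
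$$q_\alpha(\|Z+H\eta\|_K)\le r\qquad\text{and}\qquad q_\alpha(\|H\eta\|_K)>R .$$

*Proof* Put $a=\mu(RK)$ and $b=\mu(rK+z)$. Choose $p\in(0,1]$ and $\iota\in\{0,1\}$ with $p(a+b)/2+(1-p)\iota=\alpha$. Let $(Z,H)$ equal $(-z,1)$ with probability $p$ and $(0,h)$ otherwise. Let $h\to0$ if $\iota=1$ and $h\to\infty$ if $\iota=0$. Then
$$\mathrm P[\|Z+H\eta\|_K\le r]\to pb+(1-p)\iota>\alpha,\qquad \mathrm P[\|H\eta\|_K\le R]\to pa+(1-p)\iota<\alpha .$$
Hence a sufficiently small or large $h$ will do. □

**Proposition 1** *A body $K$ is unbiased for $\eta$ at level $\alpha$ if and only if every dilate $C=rK$, $r>0$, satisfies*
$$\mu(C+z)\le\mu(C)\qquad\text{for all }z\in\mathbb R^d.\tag{2}$$
*It is matrix unbiased if and only if (2) holds for all invertible linear images $C$ of $K$. In particular, neither property depends on $\alpha$. The unbiased bodies form a closed set that is invariant under dilations. The matrix unbiased bodies form a closed set that is invariant under invertible linear maps.*

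*Proof* For fixed $(z,h)$ and $r>0$ we have $\mathrm P[\|z+h\eta\|_K\le r]=\mu(rh^{-1}K-h^{-1}z)$. Integrating over $(Z,H)$ shows that (2) implies (1). For the converse use Lemma 1 with $r=R$, applied in the matrix case to a linear image of $\eta$.

Invariance is now clear. If unbiased bodies $K_n$ converge to $K$ and $t>1$, then $K\subset tK_n\subset t^2K$ for large $n$. Therefore $\mu(rK+z)\le\mu(t^2rK)$, and $t\downarrow1$ gives (2). The same argument applies to linear images. □

*Remark 1*

(i) Anderson's theorem [1] states that $t\mapsto\mu(C+tz)$ is non-increasing on $[0,\infty)$ for every body $C$ if $\mu$ has an even density with convex upper level sets. Thus (2) holds for centred normal laws and their mixtures.

(ii) Let $d=1$ and suppose that (2) holds for all $C$. If $\mu$ is symmetric, the function $F(t)=\mu([0,t])$ satisfies $F(a)+F(b)\le2F((a+b)/2)$ for $a,b\ge0$. So $F$ is concave and $\mu$ is uni-modal. If the density is continuous, differentiating (2) at $z=0$ shows that symmetry is necessary as well. □

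## 3 Least Quantile Regression in a Prescribed Set of Norms

We shall look for densities proportional to $e^{-\theta U}$, where $U$ is not convex but many averages of its Hessian $\nabla^2U$ are positive definite. For a density $g$ and a ball $B$ write
$$\langle\varphi\rangle_{g,B}=\int_B\varphi\,g\,dx\Big/\int_Bg\,dx .$$
All balls are Euclidean and centred at $0$. We use Prékopa's theorem [12] that marginals, and hence convolutions, of log-concave functions are log-concave. We also use the Poincaré inequality of [10, 3]: there is an absolute constant $C_0$ such that, under every log-concave probability density,
$$\operatorname{Var}[\varphi]\le C_0\,\mathrm E[|x|^2]\;\mathrm E[|\nabla\varphi|^2]\qquad\text{for smooth bounded }\varphi.\tag{3}$$

The variational step in the next proof is the standard $L^2$ method for variance inequalities; compare [2, 4].

**Lemma 2** *Let $U$ be a smooth even function that equals a positive definite quadratic form outside a ball $B$, and let $c>0$. There is $\theta_0>0$ such that*
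$$\int g\;\partial_u^2\big(e^{-\theta U}\big)\,dx\ \le\ 0\tag{4}$$
*for all $\theta\in(0,\theta_0]$, all $u\in\mathbb R^d$, and all even log-concave probability densities $g$ with $\langle\nabla^2U\rangle_{g,B}\ge cI$.*

*Proof* Convolutions of $g$ with narrow centred normal densities converge to $g$ in $L^1$ and eventually satisfy the hypothesis with $c/2$. After halving $c$, we may therefore assume that $g=e^{-V}$ with $V$ smooth, even and convex.

Put $W=\theta U$ and let $\mathrm E$ denote expectation under the law $\pi$ with density proportional to $e^{-V-W}$. Then (4) reads $\mathrm E[(\partial_uW)^2]\le\mathrm E[\partial_u^2W]$. The function $\partial_uW$ is odd and square integrable, so it has mean zero.

Let $\mathcal L\varphi=\Delta\varphi-\nabla(V+W)\cdot\nabla\varphi$. For $\varphi\in C_c^\infty$, integration by parts gives
$$-\mathrm E[\partial_uW\,\mathcal L\varphi]=\mathrm E[u\cdot\nabla^2W\,\nabla\varphi],\qquad \mathrm E[(\mathcal L\varphi)^2]=\mathrm E\big[|\nabla^2\varphi|^2+\nabla\varphi\cdot\nabla^2(V+W)\nabla\varphi\big],$$
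with the Hilbert–Schmidt norm on matrices.

The functions $\mathcal L\varphi$ are dense among the centred elements of $L^2(\pi)$. Indeed, if $v$ is orthogonal to all of them, then $v$ is smooth and $\mathcal Lv=0$ by elliptic regularity. Hence $\mathrm E[|\nabla(\chi v)|^2]=\mathrm E[v^2|\nabla\chi|^2]$ for $\chi\in C_c^\infty$. Dilating a cut-off function $\chi$ shows that $v$ is constant.

Consequently $\mathrm E[(\partial_uW)^2]=\sup_\varphi\mathrm E[-2\,\partial_uW\,\mathcal L\varphi-(\mathcal L\varphi)^2]$. Put $\zeta=u-\nabla\varphi$. Since $\nabla^2V\ge0$, we obtain
$$\mathrm E[\partial_u^2W]-\mathrm E[(\partial_uW)^2]\ \ge\ \inf_\varphi\ \mathrm E\big[\theta\,\zeta\cdot\nabla^2U\,\zeta+|\nabla\zeta|^2\big].\tag{5}$$

Outside $B$ the last integrand is non-negative. Let $\mathrm E_B$ denote expectation conditional on $B$, and put $\bar\zeta=\mathrm E_B[\zeta]$ and $s^2=\mathrm E_B[|\zeta-\bar\zeta|^2]$. As $\theta\to0$, the factor $e^{-\theta U}$ tends to $1$ uniformly on $B$. The hypothesis and (3), applied to the normalized restriction of $g$ to $B$, therefore give
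$$\mathrm E_B[\nabla^2U]\ge\tfrac c2I\qquad\text{and}\qquad\mathrm E_B[|\nabla\zeta|^2]\ge\lambda s^2$$
for small $\theta$. Here $\lambda>0$ and the range of $\theta$ do not depend on $g$. If $C$ bounds the operator norm of $\nabla^2U$, then
$$\mathrm E_B[\zeta\cdot\nabla^2U\,\zeta]\ \ge\ \tfrac c2|\bar\zeta|^2-2C|\bar\zeta|s-Cs^2\ \ge\ -(C+2C^2/c)\,s^2 .$$
So the right side of (5) is non-negative once $\theta(C+2C^2/c)\le\lambda$. □

We can now show that the restrictions in Proposition 1 are the only ones.

**Theorem 1** *Let $d\ge2$ and $\varepsilon\in(0,1)$. Let $\mathcal K$ be a closed, possibly empty, set of bodies that is invariant under dilations. Then there is an error $\eta$ with the following properties.*

*(i) At every level $\alpha$, the bodies that are unbiased for $\eta$ are exactly the members of $\mathcal K$. If $\mathcal K$ is invariant under invertible linear maps, it is also the set of matrix unbiased bodies.*

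*(ii) The density of $\eta$ is even, infinitely differentiable, and strictly decreasing along every ray from the origin. It is at least $1-\varepsilon$ times the standard normal density.*

*(iii) If $P$ is a linear map onto $\mathbb R^j$ with $1\le j<d$, then every body in $\mathbb R^j$ is matrix unbiased for $P\eta$.*

*Remark 2* By (ii), such errors occur in every gross-error neighbourhood of the normal law. By (iii), no lower-dimensional image of the error shows any bias. By Lemma 1, each $K\notin\mathcal K$ already fails in a linear regression on one indicator variable. □

*Proof of Theorem 1* We first construct a law that violates (2) only near one given body. Then we superpose such laws on widely separated scales.

For a body $K$ and $z\in\mathbb R^d$, define the even log-concave probability density
$$g_{K,z}(x)=\frac1{\operatorname{vol}K}\int_{-1}^1(1-|s|)\,1_K(x-sz)\,ds .$$
If $\nu$ has a smooth even density $f$, then $\nu(K+z)=\nu(K-z)$, and Taylor's formula gives
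$$\nu(K+z)-\nu(K)=\frac{\operatorname{vol}K}2\int g_{K,z}\,\partial_z^2f\,dx.\tag{6}$$

**Lemma 3** *Let $L$ be a body and $\tau>0$. There are $\delta\in(0,1)$ and an even continuous function $\psi$, vanishing outside $2L$, such that $\int_L\psi\,dx=\operatorname{vol}L$ and*
$$\langle\psi\rangle_{g_{K,z},B}\le1-\delta$$
*for all bodies $K$ with $\operatorname{dist}(K,L)\ge\tau$, all $z\in\mathbb R^d$, and all balls $B\supset3L$.*

*Proof of Lemma 3* Choose a smooth $\rho:[0,\infty)\to[0,1]$ that is supported in $[1/2,2]$ and takes the value $1$ exactly at $1$. Put $\psi(x)=\rho(r)+r\rho'(r)/d$ with $r=\|x\|_L$. Integration in polar coordinates shows that, for every body $C$,
$$\Psi(C):=\frac1{\operatorname{vol}C}\int_C\psi\,dx=\frac1{\operatorname{vol}C}\int_C\rho\Big(\frac{\|x\|_L}{\|x\|_C}\Big)dx\ \le\ 1=\Psi(L).\tag{7}$$

*Step 1: $\Psi(C_n)\to1$ implies $C_n\to L$.* By John's theorem [9], there are linear maps $T_n$ such that the norms $N_n(x)=\|T_nx\|_{C_n}$ lie between $|x|/\sqrt d$ and $|x|$. Put $N_n'(x)=\|T_nx\|_L$. By (7), $N_n'/N_n\to1$ in measure on the unit ball. So every subsequence has a further subsequence along which $N_n$ converges locally uniformly to a norm $N$ and $N_n'\to N$ almost everywhere. Finite convex functions with finite limits on a dense set converge locally uniformly [13, Theorem 10.8]. Hence $\operatorname{dist}(C_n,L)=\sup|\log(N_n'/N_n)|\to0$.

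*Step 2.* Suppose that no $\delta$ works. Then there are admissible $K_n,z_n,B_n$ for which the average exceeds $1-1/n$. We claim that
$$g_{K_n,z_n}\to1_L/\operatorname{vol}L\qquad\text{in }L^1(\mathbb R^d).\tag{8}$$

Let $g_n$ be the multiple of $g_{K_n,z_n}$ with $\int_{B_n}g_n\,dx=1$. For $0<t<g_n(0)$ let $C_{n,t}$ be the closure of $\{g_n>t\}\cap B_n$. Then $g_n1_{B_n}$ is the mixture of the uniform densities on the bodies $C_{n,t}$, with weights $\operatorname{vol}(C_{n,t})\,dt$. By (7) and Step 1, the weight of those $t$ for which $C_{n,t}$ lies outside any given neighbourhood of $L$ tends to $0$. Thus $g_n1_{B_n}\to1_L/\operatorname{vol}L$ in $L^1$. In particular, $g_n(0)=\max g_n$ stays bounded away from $0$.

Let $t_n$ be the supremum of $g_n$ outside $2L$. For $t<t_n$, the body $C_{n,t}$ is not contained in $2L$. Since the level sets are nested, for large $n$ it contains one that is close to $L$, and so has volume at least $\operatorname{vol}(L)/2$. These $t$ have total weight tending to $0$, so $t_n\to0$. Log-concavity gives
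$$g_n(x)\le t_n\big(t_n/g_n(0)\big)^{\|x\|_L/3-1}\qquad\text{for }\|x\|_L\ge3 .$$
Hence the integral of $g_n$ outside $B_n$ tends to $0$, which proves (8).

*Step 3.* The second derivative of $s\mapsto(1-|s|)^+$ is a measure of total variation $4$. So for $z\ne0$, $u=z/|z|$ and $g=g_{K,z}$,
$$\int|g(x+tu)+g(x-tu)-2g(x)|\,dx\le4t^2/|z|^2 .$$
Suppose that $|z_n|$ is bounded away from $0$ along a subsequence. By (8), the same integral for $g=1_L$ is then $O(t^2)$ for some unit vector $u$. But it is at least $\operatorname{vol}((L+tu)\setminus L)$, which is of order $t$ as $t\downarrow0$.

Hence $z_n\to0$. Uniform continuity of $\psi$ and (8) now give $\Psi(K_n)\to1$. By Step 1 this contradicts $\operatorname{dist}(K_n,L)\ge\tau$. □

**Lemma 4** *Let $L$ be a body and $\tau>0$. There is a law $\nu$ with a smooth even density, all of whose derivatives are bounded, such that*

*(a) $\nu(K+z)\le\nu(K)$ for all $z$ and all bodies $K$ with $\operatorname{dist}(K,L)\ge\tau$;*

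*(b) $\nu(L+z)>\nu(L)$ for some $z\in L/2$.*

*Proof of Lemma 4* Take $\psi$ and $\delta$ from Lemma 3, and write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Choose an even $\psi_1\in C_c^\infty$ with $|\psi_1-\psi|\le\delta/16$. Let $\chi\in C_c^\infty(\mathbb R)$ be even and equal to $1$ on $[-1,1]$. Put
$$h(y,t)=-\chi(t/T)\int_0^t(t-s)\,\psi_1(y,s)\,ds .$$
This function is smooth, even and compactly supported. The integral is $O(|t|)$ and has a bounded $t$-derivative. Hence $\partial_t^2h=-\psi_1+O(1/T)$ uniformly as $T\to\infty$.

Fix $T$ such that $|\partial_t^2h+\psi|\le\delta/8$, and fix a ball $B$ containing $3L$ and the support of $h$. Define
$$U(y,t)=\tfrac M2|y|^2+\tfrac12(1-\delta/2)\,t^2+h(y,t).$$
If $\operatorname{dist}(K,L)\ge\tau$, Lemma 3 gives $\langle\partial_t^2U\rangle_{g_{K,z},B}\ge3\delta/8$. Let $C$ bound the operator norm of $\nabla^2h$. The quadratic form of $\langle\nabla^2U\rangle_{g_{K,z},B}$ at $(v,s)$ is then at least
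$$(M-C)|v|^2-2C|v||s|+3\delta s^2/8 .$$
For a large $M$, independent of $K$ and $z$, this is at least $\delta(|v|^2+s^2)/4$. Let $\nu$ have density proportional to $e^{-\theta U}$. For small $\theta$, Lemma 2 and (6) give (a).

The mean of $\partial_t^2U$ over $L$ is at most $-3\delta/8$. So for small $\theta$,
$$\int_L\partial_t^2\big(e^{-\theta U}\big)dx=\theta\int_L\big(\theta(\partial_tU)^2-\partial_t^2U\big)e^{-\theta U}dx>0 .$$
The even function $s\mapsto\nu(L+se_d)$ therefore has a strict local minimum at $0$. This gives (b). □

We return to the theorem. If $\mathcal K$ contains all bodies, take $\eta$ standard normal. Otherwise apply Lemma 4 to each $L\notin\mathcal K$, with $\tau$ so small that all members of $\mathcal K$ have distance at least $\tau$ from $L$. The strict inequality (b) persists in a neighbourhood of $L$.

By separability, we obtain bodies $L_n$, laws $\nu_n$, vectors $z_n\in L_n/2$, numbers $c_n>0$, and open sets $O_n$, $n\ge1$, that cover the complement of $\mathcal K$. Each $\nu_n$ satisfies (2) for all $C\in\mathcal K$, and
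$$\nu_n(L+z_n)-\nu_n(L)\ge c_n\quad\text{and}\quad L\supset\tfrac34L_n\qquad\text{for all }L\in O_n.$$
In particular, $L+z_n\supset L_n/4$ for $L\in O_n$.

Choose $p_n>0$, $n\ge1$, decreasing so fast that $\sum_{n\ge1}p_n\le\varepsilon$ and $\sum_{i>n}p_i\le p_nc_n/3$. Require also that the density of $p_n\nu_n$ and its derivatives up to order $n$ are bounded by $2^{-n}$. Let $\nu_0$ be standard normal, $p_0=1-\sum_{n\ge1}p_n$ and $r_0=1$. Then choose $r_n\ge1$ successively so large that
$$\nu_i\big(r_nL_n/(4r_i)\big)\ge1-p_nc_n/3\qquad\text{for }0\le i<n .$$
Define $\mu(A)=\sum_{n\ge0}p_n\,\nu_n(A/r_n)$.

Since $\mathcal K$ is invariant under dilations, $\mu$ satisfies (2) for all $C\in\mathcal K$. For $L\in O_n$, consider $\mu(r_nL+r_nz_n)-\mu(r_nL)$. The term with index $n$ contributes at least $p_nc_n$. The earlier terms together contribute at least $-p_nc_n/3$, and so do the later ones. The difference is positive, and (i) follows from Proposition 1.

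In (ii), only monotonicity remains to be shown. Let $f_n$ be the density of $\nu_n$, $n\ge1$, and let $|u|=1$ and $r>0$. Because $d\ge2$, Lemma 4 (a) applies to all sufficiently thin cylinders around the segment $[-ru,ru]$. In the limit, $s\mapsto\int_{-r}^rf_n((t+s)u)\,dt$ is maximal at $0$. Its second derivative there is $2\,\partial_uf_n(ru)$, which must be non-positive. The normal component makes the decrease strict.

For (iii), let $K$ be a body in $\mathbb R^j$. Lemma 4 (a) applies to $P^{-1}K\cap B$ for all sufficiently large balls $B$. Thus $\nu_n(P^{-1}K+z)\le\nu_n(P^{-1}K)$ for all $n$, $K$ and $z$. Summation and Proposition 1 complete the proof. □

*Example 1*

*A single norm.* The invertible linear images of a body $K$ form a closed set, because convergence of $A_nK$ to a body bounds both $A_n$ and $A_n^{-1}$. So for each norm there is an error for which this norm is matrix unbiased and every norm not isometric to it is biased. In particular, a smooth symmetric density can satisfy Anderson's inequality (2) for all centred ellipsoids and violate it for some dilate of every other body.

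*The $\ell_p$ norms.* Let $S$ be any closed subset of $[1,\infty]$, for instance a Cantor set. Take for $\mathcal K$ the dilates of the $\ell_p$ balls with $p\in S$. For the resulting error, the $\ell_p$ norm is unbiased exactly when $p\in S$. □

## 4 Euclidean and Maximum Norm Regression

Theorem 1 does not say how large the bias can be. To examine this, let $d=mk$, split $x\in\mathbb R^d$ into $m$ blocks $x^{(i)}\in\mathbb R^k$, and put
$$\|x\|=\max_{1\le i\le m}|x^{(i)}| .$$
For $k=1$ this is the maximum norm. We have $\|x\|\le|x|\le\sqrt m\,\|x\|$. So if the Euclidean norm is matrix unbiased for $\eta$, then for all $(Z,H)$ as in Definition 1,
$$q_\alpha(\|H\eta\|)\ \le\ \sqrt{d/k}\;\,q_\alpha(\|Z+H\eta\|).\tag{9}$$

To approach this bound, we shall put mass on two distant cubes. We hide it from all ellipsoids by adding normal laws that have a few very large blocks, and hence little mass where $\|x\|$ is small.

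Two lemmas are needed. Throughout, $Q(x)=x\cdot Ax$ is a positive definite form, $a$ is the largest eigenvalue of $A$, $\mathcal E=\{Q\le1\}$, and $G$ is standard normal in $\mathbb R^d$. Projecting on a leading eigenvector shows that, for any $S$ independent of $G$,
$$\mathrm P[Q(G+S)\le\lambda]\le\sqrt{\lambda/a}.\tag{10}$$

The first lemma uses the usual Fourier approach to small ball probabilities; see [16] for related estimates for product measures.

**Lemma 5** *Let $X$ have independent coordinates, each a sum of four independent uniform variables on $[-2,2]$. Let $S$ be independent of $G$ with $\mathrm E[SS^\top]=I$. Then*
$$\sup_v\mathrm P[X\in\mathcal E+v]\ \le\ 4\,\mathrm P[G+S\in11\,\mathcal E].$$

*Proof* We use the inequality $(\sin t/t)^2\le(1+t^2/3)^{-1}$. For $|t|<\pi$ it follows from $\sin^{-2}t=\sum_{n\in\mathbb Z}(t-n\pi)^{-2}$ and convexity, and for $|t|\ge\pi$ from $\sin^2t\le1$. The characteristic function of a coordinate of $X$ is therefore bounded in modulus by
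$$(1+t^2/2)^{-2}=\mathrm E[e^{-Tt^2/2}],$$
where $T$ has density $se^{-s}$ on $(0,\infty)$. Note that $\mathrm E[1/T]=1$.

For a positive definite matrix $B$, write $e^{-x\cdot Bx/2}$ as the characteristic function of a normal law. With independent copies $T_i$ of $T$ we get
$$\mathrm E\big[e^{-(X-v)\cdot B(X-v)/2}\big]\le\mathrm E\big[\det(I+\operatorname{diag}(T_i)B)^{-1/2}\big]\le\det(I+B)^{-1/2}.\tag{11}$$
For the last step, observe that the determinant has the form $b_0+b_1T_i$ in each variable, with $b_0>0$ and $b_1\ge0$. The function $s\mapsto(b_0+b_1/s)^{-1/2}$ is concave. So Jensen's inequality for $s=1/T_i$ lets us replace each $T_i$ by $1$.

Put $M=e^3$, so that $6M<121$. If $\operatorname{tr}A\le M$, Markov's inequality gives $\mathrm P[Q(G+S)\le6M]\ge2/3$, and we are done. Otherwise, by continuity, there is $t>0$ such that $B=tA$ and $\tilde B=B(I+B)^{-1}$ satisfy $\kappa:=\operatorname{tr}\tilde B=Mt$.

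Put $D=\det(I+B)^{-1/2}$. Since $1+(M-1)\beta\ge M^\beta$ for $\beta\in[0,1]$, we have $\det(I+MB)\ge M^\kappa\det(I+B)$. Markov's inequality and (11) for $MB$ yield
$$\mathrm P[X\in\mathcal E+v]\le e^{\kappa/2}M^{-\kappa/2}D=e^{-\kappa}D .$$

With probability at least $1/2$ we have $S\cdot\tilde BS\le2\kappa$. Fix such a value $s$. The density of $G+s$, multiplied by $e^{-y\cdot By/2}\le1$, equals $De^{-s\cdot\tilde Bs/2}$ times the normal density with mean $(I+B)^{-1}s$ and covariance $(I+B)^{-1}$. Under this normal law, the mean of $y\cdot By$ is at most $\kappa+s\cdot\tilde Bs\le3\kappa$. The set $\{y\cdot By\le6\kappa\}=\{Q\le6M\}$ thus has probability at least $1/2$ under it. Hence $\mathrm P[Q(G+S)\le6M]\ge e^{-\kappa}D/4$. □

The second lemma is a quantitative form of Anderson's inequality, averaged over scales.

**Lemma 6** *Let the law of $Y$ be a mixture of non-degenerate centred normal laws with covariances at most $sI$. Let $w\in\mathbb R^d$, $\bar q=\min(1,Q(w))$ and $0<\lambda\le b/2$. Then*
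$$\int_\lambda^b\Big(\mathrm P\big[Y/\sqrt u\in\mathcal E\big]-\mathrm P\big[Y/\sqrt u\in\mathcal E+w\big]\Big)du\ \ge\ \frac{\lambda\,b\,\bar q}{2(b+4sa)}\;\mathrm P[\lambda\le Q(Y)\le b/2].$$

*Proof* It suffices to treat normal $Y$. By Remark 1 (i), for $u\ge\lambda$,
$$\mathrm P[Q(Y-\sqrt u\,w)\le u]\le\mathrm P[Q(Y-\sqrt\lambda\,w)\le u].$$
In suitable coordinates, $Q(Y-\sqrt\lambda\,w)=\sum a_i(G_i-\sqrt\lambda\,w_i)^2$ with $0<a_i\le sa$ and $\sum a_iw_i^2=Q(w)$. By the Poisson mixture representation of the non-central $\chi^2$ law, this variable is distributed as $Q(Y)+V$. Here $V\ge0$ is independent of $Y$ and
$$\mathrm E[e^{-tV}]=\exp\Big(-\sum_i\frac{t\lambda a_iw_i^2}{1+2ta_i}\Big)\le\exp\Big(-\frac{t\lambda\bar q}{1+2tsa}\Big).$$

The integrand is therefore at least $\mathrm P[Q(Y)\le u<Q(Y)+V]$. Its integral is at least $\mathrm P[\lambda\le Q(Y)\le b/2]\;\mathrm E[\min(V,b/2)]$. Now use $\min(V,b/2)\ge\frac b2(1-e^{-2V/b})$ and $1-e^{-x}\ge x/2$ for $x\in[0,1]$. □

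**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all $m,k$ with $d=mk\ge2$, there is a symmetric integrable error $\eta$ in $\mathbb R^d$, with a density, such that*

*(i) the Euclidean norm is matrix unbiased for $\eta$;*

*(ii) for every $\alpha\in(0,1)$, some pair $(Z,H)$, independent of $\eta$, with at most two values and scalar $H$, satisfies*
$$q_\alpha(\|H\eta\|)\ \ge\ c\,\sqrt{\frac d{k+\log d}}\;\,q_\alpha(\|Z+H\eta\|).$$

*Remark 3* For $k\ge\log d$ the bound (9) is thus optimal up to an absolute constant. For the maximum norm, the worst factor lies between a constant times $\sqrt{d/\log d}$ and $\sqrt d$; we do not close this gap. The proof gives $c=1/25000$. This constant is not optimized, and the statement is informative only for large $d$. □

*Proof of Theorem 2* If $d<10^4$, the factor in (ii) is below $1$, and $\eta=G$, $Z=0$, $H=1$ will do. Let $d\ge10^4$.

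*The construction.* Put $j=\lceil75(\log d)/k\rceil\le m$. Select $j$ of the $m$ blocks uniformly at random. Let $S$ have independent centred normal coordinates of variance $m/j$ in these blocks, and zero coordinates elsewhere. Then $\mathrm E[SS^\top]=I$. With $G$ independent of $S$, the law of $Y=G+S$ is a normal mixture with covariances at most $2dI$.

Let $X$ be as in Lemma 5 and $z=d\,e_1$. Define three laws, with all ingredients independent:

- $\nu$ is the law of $\pm T(z+X)$, where the sign is fair and $T$ has the symmetric triangular density on $[1-1/d,1+1/d]$.
- $\gamma_0$ is the law of $G/\sqrt{U_0}$, where $U_0$ has density $\frac14(1+u)^{-5/4}$ on $(0,\infty)$.
- $\gamma_1$ is the law of $Y/\sqrt{U_1}$, where $U_1$ is uniform on $(0,1000)$.

All three are symmetric and integrable and have densities. Let $\mu$ be the probability measure proportional to
$$\tilde\mu=\nu+\tfrac18\gamma_0+d^{74}\gamma_1 .$$

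*Proof of (i).* By Proposition 1 we must show $\tilde\mu(\mathcal E+w)\le\tilde\mu(\mathcal E)$ for every $\mathcal E$ and $w$. The differences $\Delta_i=\gamma_i(\mathcal E)-\gamma_i(\mathcal E+w)$ are non-negative by Remark 1 (i). If $a\le d^{-3}$, then $\mathcal E$ contains the ball of radius $3d$, which carries $\nu$, and the claim follows. So assume $a>d^{-3}$.

Put $p=\sup_v\mathrm P[X\in2\mathcal E+v]$ and $\bar q=\min(1,Q(w))$. Lemma 5 for $2\mathcal E$ and (10) give
$$p\ \le\ 4\,\mathrm P[Q(Y)\le484]\ \le\ 88\,a^{-1/2}.\tag{12}$$
We first show that
$$\nu(\mathcal E+w)-\nu(\mathcal E)\le2d^2p\,\bar q.\tag{13}$$

If $Q(w)\ge1/16$, this follows from $\nu(\mathcal E+w)\le p$. Otherwise condition on $x=z+X$, and put $r=Q(x)^{-1/2}$ and $\beta=r\,x\cdot Aw$. Then $\beta^2\le Q(w)<1/16$. Since
$$Q(tx-w)=(t/r-\beta)^2+Q(w)-\beta^2,$$
the relation $tx\in\mathcal E+w$ implies $|t-r\beta|\le r$. Let $\Phi$ be the distribution function of $T$. The conditional value of the left side of (13) is at most
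$$\tfrac12\big(\Phi(r+r\beta)+\Phi(r-r\beta)\big)-\Phi(r).$$
This is non-positive unless $1/2<r<2$. In that range $x\in2\mathcal E$, and the expression is at most $d^2r^2\beta^2/2\le2d^2\bar q$, because $\Phi'$ has Lipschitz constant $d^2$. This proves (13).

We distinguish two cases.

1. *$p\le d^{-16}$.* By (12), $p\le10\,d^{-8}a^{-1/4}$. So the right side of (13) is at most $20\,d^{-6}a^{-1/4}\bar q$. Apply Lemma 6 to $G$ with $s=1$, $\lambda=a/16$ and $b=8da$. By (10) and Markov's inequality, $\mathrm P[\lambda\le Q(G)\le b/2]\ge1/2$. Since $1+8da\le2d^3a$,
$$\Delta_0\ \ge\ \tfrac14(1+8da)^{-5/4}\,\frac{a\bar q}{128}\ \ge\ d^{-5}a^{-1/4}\bar q .$$
Thus $\Delta_0/8$ is at least the right side of (13).

2. *$p>d^{-16}$.* By (12), $a\le d^{33}$. Apply Lemma 6 to $Y$ with $s=2d$, $\lambda=d^{-36}$ and $b=1000$. By (12) and (10),
$$\mathrm P[\lambda\le Q(Y)\le500]\ge p/4-d^{-33/2}\ge p/8 .$$
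Hence
$$\Delta_1\ \ge\ \frac{d^{-36}\,p\,\bar q}{16\,(1000+8d^{34})}\ \ge\ d^{-71}p\,\bar q .$$
Thus $d^{74}\Delta_1$ is at least the right side of (13).

This proves (i).

*Proof of (ii).* Let $K$ be the unit ball of $\|\cdot\|$, and put $r=17\sqrt k$ and $R=\sqrt{d/j}\,/150$. Since $\|X\|\le8\sqrt k$, we have $\|T(z+X)-z\|\le r$. Therefore $\nu(rK+z)\ge1/2$. Also $\nu(RK)=0$, because $d-r>R$.

Put $n=jk\ge75\log d$. If $\|Y/\sqrt{U_1}\|\le R$, the squares of the $n$ selected coordinates of $Y$ sum to at most $1000jR^2=2d/45$. Given the selection, these coordinates are independent centred normal variables with a common variance of at least $d/n$. We have $2/45<e^{-3}$, and Chernoff's bound gives $\mathrm P[\chi_n^2\le nx]\le(ex)^{n/2}$ for $0<x<1$. Hence
$$\gamma_1(RK)\le\mathrm P[\chi_n^2\le2n/45]\le e^{-n}\le d^{-75}.$$
It follows that
$$\tilde\mu(RK)\le1/8+1/d<1/2\le\tilde\mu(rK+z).$$
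Lemma 1 now gives (ii), since
$$\frac Rr=\frac1{2550}\sqrt{\frac d{jk}}\ \ge\ \frac1{25000}\sqrt{\frac d{k+\log d}}\,.\qquad\square$$

*Remark 4* Heteroscedasticity is essential in Theorem 2. Let $\eta$ be symmetric and satisfy (i), and take $H=1$. Slabs are limits of ellipsoids, so every non-zero linear functional of $\eta$ is uni-modal by Remark 1 (ii).

For any body $K$, put $q=q_\alpha(\|Z+\eta\|_K)$. Then $\mu(qK+z)\ge\alpha$ for some $z$. If $\|z\|_K\ge q$, uni-modality of a functional that attains its norm at $z$ gives $\alpha\le q/(\|z\|_K+q)$. In either case,
$$q_\alpha(\|\eta\|_K)\ \le\ \|z\|_K+q\ \le\ \max(2,1/\alpha)\;q_\alpha(\|Z+\eta\|_K).$$
So in the homoscedastic case the factor is bounded independently of the dimension and the norm. □

Least mean absolute deviation regression behaves quite differently. For symmetric errors it is unbiased in every norm, since $2\|H\eta\|\le\|H\eta+Z\|+\|H\eta-Z\|$. Lord's paradox (see [8, 18]) is the observation that an independent summand may leave the mean absolute deviation unchanged. In Theorem 2, the summand $Z$ depends on the scale $H$ but is independent of the error. It cannot lower the mean of the maximum norm, yet it divides the median by at least a constant times $\sqrt{d/\log d}$.

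## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.
2. K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.*, 119(1):41–63, 2003.
3. S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27(4):1903–1921, 1999.
4. D. Cordero-Erausquelin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214(2):410–427, 2004.
5. P. L. Davies. Aspects of robust linear regression. *Ann. Statist.*, 21(4):1843–1899, 1993.
6. S. W. Dharmadhikari and K. Jogdeo. Multivariate unimodality. *Ann. Statist.*, 4(3):607–613, 1976.
7. D. A. Freedman and P. Diaconis. On inconsistent M-estimators. *Ann. Statist.*, 10(2):454–461, 1982.
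8. D. K. Hildebrand. Lord's MAD paradox and Jensen's inequality. *Amer. Statist.*, 38(4):296–297, 1984.
9. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, New York, 1948.
10. R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13:541–559, 1995.
11. I. Mizera. On consistent M-estimators: tuning constants, unimodality and breakdown. *Kybernetika*, 30(3):289–300, 1994.
12. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.
13. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.
14. P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79(388):871–880, 1984.
15. P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, New York, 1987.
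16. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015(19):9594–9617, 2015.
17. S. Sherman. A theorem on convex sets with applications. *Ann. Math. Statist.*, 26:763–767, 1955.
18. D. Tasche. Unbiasedness in least quantile regression. Preprint, Technische Universität München, 2001.
19. K. S. Tatsuoka and D. E. Tyler. On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.*, 28(4):1219–1243, 2000.
20. D. R. Wells. A monotone unimodal distribution which is not central convex unimodal. *Ann. Statist.*, 6(4):926–931, 1978.
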